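# Uniform relative error bounds for the posterior distribution of species variety under a two parameter Poisson–Dirichlet process prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a two parameter Poisson–Dirichlet prior with $\sigma\in(0,1)$ and $\theta>-\sigma$, and a sample of size $n$ containing $j$ species. The number of new species in an additional sample of size $m$, divided by $m^\sigma$, is known to converge as $m\to\infty$ with $n$ fixed. We replace the resulting approximation by finite sample formulae that control the relative error of every posterior probability. The first formula is explicit up to the root of one scalar equation. If $b=n-j\sigma>3$, the exact probability lies between $e^{-1/(12b)}$ and $(1-3/b)^{-1/2}$ times this formula, and the constant $1/12$ is best possible. The second formula adds a factor computed from the limiting density and finitely many of its derivatives. Its relative error is at most $C_\sigma/(n+m)$ on the whole support, for all $\theta,n,j,m$, with $C_\sigma$ depending only on $\sigma$. For fixed $\sigma,\theta,n,j$, we deduce that the uncorrected limiting density is accurate at $k$ new species when $1\ll k\ll m^{2\sigma/(1+\sigma)}$, and that this exponent is sharp.

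*Key words and phrases:* Bayesian nonparametrics; Credible sets; Generalized factorial coefficients; Local limit theorem; Saddlepoint approximation; Species sampling; Two parameter Poisson–Dirichlet process.

## 1 Introduction

A basic sample of size $n$ from a population reveals $K_n=j$ species, and one wishes to predict the number $K_m^{(n)}$ of new species in $m$ further draws. In genomics both sizes are large, and their ratio may take almost any value.

Lijoi, Mena and Prünster (2007) found the posterior distribution of $K_m^{(n)}$ under Gibbs-type priors, but it is hard to evaluate for large $m$. For the two parameter Poisson–Dirichlet prior $\mathrm{PD}(\sigma,\theta)$, with $\sigma\in(0,1)$ and $\theta>-\sigma$, Favaro, Lijoi, Mena and Prünster (2009, Proposition 2) proved that, given $K_n=j$ and as $m\to\infty$,

$$\frac{K_m^{(n)}}{m^\sigma}\to Z_{n,j}\quad\text{a.s.},\qquad E[Z_{n,j}^r]=\Big(j+\frac\theta\sigma\Big)_r\frac{\Gamma(\theta+n)}{\Gamma(\theta+n+r\sigma)},\tag{1}$$

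where $(x)_r=\Gamma(x+r)/\Gamma(x)$. They used $Z_{n,j}$ to approximate highest posterior density (HPD) intervals. In their examples these intervals were too short, even after $m^\sigma$ was replaced by $(\theta+n+m)^\sigma-(\theta+n)^\sigma$.

Refinements of (1) treat separate regimes. For fixed parameters, Dolera and Favaro (2020) bound the Kolmogorov distance from the limit by a multiple of $m^{-\sigma}$, under restrictions on the parameters. Local limit theorems on the scale $m^\sigma$ belong to the theory of triangular urns and composition schemes (Flajolet, Dumas and Puyhaubert, 2006; Banderier, Kuba and Wallner, 2024). Bercu and Favaro (2024) and Wang (2026) study Gaussian fluctuations around the unconditional limit. When $n$, $j$ and $\theta$ are proportional to $m$, Contardi, Dolera and Favaro (2025) prove a posterior central limit theorem. Large and moderate deviation principles are given by Favaro and Feng (2015) and Favaro, Feng and Gao (2018). The work closest to ours is Peng and Zhou (2025). They obtain precise deviations by the saddlepoint method, in the unconditional case with fixed parameters and above the scale $m^\sigma$.

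In this paper we give one approximation that covers the centre and both tails, for every relation between $\theta,n,j$ and $m$. Its relative error is at most $C_\sigma/(n+m)$ at every point of the support. The same relative bound therefore holds for every event, however unlikely. We also give a simpler formula with explicit two-sided bounds, valid when $n-j\sigma>3$, which yields credible sets with a guaranteed level.

The method builds on several earlier ideas. Saddlepoint approximations go back to Daniels (1954), and non-Gaussian reference laws were used by Wood, Booth and Butler (1993). Temme (1993) obtained approximations to the classical Stirling numbers that are uniform in the second index. Our representation of the generating function is of the type studied by Bondesson (1992). Our lower bound adapts an idea of Tang (2024), who compared integrands along zero phase contours in order to bound densities of sums of exponential variables.

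Section 2 states the results and Section 3 applies them to five Expressed Sequence Tags (EST) datasets. The proofs are in the Appendix.

## 2 Uniform conditional formulae for species sampling problems

Throughout, $\sigma\in(0,1)$, $\theta>-\sigma$, $1\le j\le n$ and $m\ge1$. Put

$$a=j+\theta/\sigma,\qquad b=n-j\sigma,\qquad P(k)=\mathrm{pr}[K_m^{(n)}=k\mid K_n=j],$$

so that $(1-\sigma)n\le b\le n$. Formulae (2) and (16) of Favaro et al. (2009) state that

$$P(k)=\frac{(a)_k\,m!}{k!\,(\theta+n)_m}\,[x^m]\,(1-x)^{-b}\{1-(1-x)^\sigma\}^k,\qquad 0\le k\le m,\tag{2}$$

where $[x^m]$ extracts the coefficient of $x^m$. In particular, $P(m)=\sigma^m(a)_m/(\theta+n)_m$. All our approximations are defined to take this exact value at $k=m$.

For $0\le k<m$, let $T=T_k$ be the positive root of

$$T=b+\frac{\sigma k\,T^\sigma}{(T+m)^\sigma-T^\sigma}.\tag{3}$$

It is shown in A.1 that this root exists and is unique. Set

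$$s=\frac{T}{T+m},\qquad q=\frac{s^\sigma}{1-s^\sigma},\qquad y=kq,$$

$$V=m+\frac{m^2}{T^2}\{T-\sigma^2y(1+q)\},\qquad \lambda=\frac{VT^2}{m(T+m)}.$$

Thus (3) reads $T=b+\sigma y$. With $\Pi(v)=v^ve^{-v}/\Gamma(v+1)$, our first approximation is

$$\hat P(k)=\frac{(a)_k\,m!}{k!\,(\theta+n)_m}\;\frac{(1-s^\sigma)^k}{s^b(1-s)^m}\;\Pi(V).\tag{4}$$

**Proposition 1.** *Under the $\mathrm{PD}(\sigma,\theta)$ model, for every $0\le k<m$ one has $\lambda\ge b$ and*

$$e^{-1/(12\lambda)}\le\frac{P(k)}{\hat P(k)}\le\Big(1-\frac3\lambda\Big)^{-1/2},\tag{5}$$

*where the upper bound requires $\lambda>3$. In particular, if $b>3$, then (5) holds with $b$ in place of $\lambda$ for all $m$ and all $0\le k\le m$. The constant $1/12$ cannot be decreased.*

The ratio in (5) involves only the coefficient in (2). For a general Gibbs-type prior with $\sigma\in(0,1)$, the posterior is this same coefficient times a different weight (Lijoi et al., 2007). Proposition 1 therefore holds for all such priors, with that weight in (4). If $n-j>3$, it also holds under any prior on $(\sigma,\theta)$: one averages (4) over the posterior of $(\sigma,\theta)$ and replaces $\lambda$ by $n-j$.

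For fixed $n$, the error in (5) need not vanish as $m\to\infty$. The limit in (1) supplies the missing factor. Let

$$W(z)=\sum_{r\ge0}\frac{(-z)^r}{r!\,\Gamma(b-r\sigma)}$$

be the Wright function. As recalled in A.3, $W$ is positive on $[0,\infty)$ and $Z_{n,j}$ has density

$$f_{n,j}(z)=\frac{\Gamma(\theta+n)}{\Gamma(a)}\,z^{a-1}W(z).\tag{6}$$

Put $\lambda_0=b+\sigma(1-\sigma)y$ and $J(x)=T^{b-1}e^{x-T}W(xT^{-\sigma})$. Define $\gamma_0,\gamma_1,\dots$ by the following identity of formal power series in $\tau$, where $T$ and $y$ are held fixed under differentiation:

$$\sum_{r\ge0}\gamma_r\tau^r=\sqrt{2\pi(\lambda_0-\sigma^2y\tau)}\;\exp\Big\{-y\sum_{l\ge2}\frac{\tau^{l-1}}{l}(-\partial_x)^l\Big\}J(x)\Big|_{x=y}.\tag{7}$$

Each $\gamma_r$ involves derivatives of order at most $2r$. For example,

$$\gamma_0=\sqrt{2\pi\lambda_0}\,J(y),\qquad\gamma_1=-\frac y2\sqrt{2\pi\lambda_0}\,\Big\{J''(y)+\frac{\sigma^2}{\lambda_0}J(y)\Big\}.$$

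For an integer $d\ge1$, define

$$\hat P_d(k)=\hat P(k)\,R_d,\qquad R_d=\begin{cases}\sum_{r=0}^{d-1}\gamma_rq^r&\text{if }T\le m,\\[2pt]1&\text{if }T>m.\end{cases}$$

The next statement is our main result.

**Proposition 2.** *Let $\sigma\in(0,1)$ and $d\ge1$. There is a constant $C_{\sigma,d}$, depending only on $\sigma$ and $d$, such that for all $\theta>-\sigma$, $1\le j\le n$, $m\ge1$ and $0\le k\le m$,*

$$\left|\frac{\hat P_d(k)}{P(k)}-1\right|\le\frac{C_{\sigma,d}}{n}\Big(\frac n{n+m}\Big)^{\min(d\sigma,1)}.\tag{8}$$

*In particular, for $d=\lceil1/\sigma\rceil$ the relative error is at most $C_\sigma/(n+m)$.*

Note that (7) evaluates $W$, and hence the limiting density, at

$$yT^{-\sigma}=\frac{k}{(T+m)^\sigma-T^\sigma}.$$

This is the refined normalization of Favaro et al. (2009), with $\theta+n$ replaced by $T_k$. The two agree at $k=a\{(1+m/(\theta+n))^\sigma-1\}$. Proposition 2 also covers the unconditional law of $K_{m+1}$, which is that of $1+K_m^{(1)}$.

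We can now describe how far into the tail the uncorrected limit (1) is accurate.

**Proposition 3.** *Fix $\sigma,\theta,n,j$. Let $m\to\infty$ and $k\to\infty$ with $\chi=k/m^{2\sigma/(1+\sigma)}$ bounded. Then*

$$\frac{m^\sigma P(k)}{f_{n,j}(k/m^\sigma)}=\exp\Big\{-\tfrac12\,\sigma^{2\sigma/(1-\sigma)}\chi^{(1+\sigma)/(1-\sigma)}\Big\}+o(1).\tag{9}$$

The ratio tends to one when $\chi\to0$, and to a smaller number when $\chi$ has a positive limit. Taking $k=\lfloor zm^\sigma\rfloor$ and applying Scheffé's lemma recovers the convergence in distribution in (1).

## 3 Applications to genomics

Table 1 evaluates the bounds of Proposition 1 for the five EST datasets of Favaro et al. (2009), using their empirical Bayes values of $\sigma$. The bounds hold for all $\theta$, $m$ and $k$.

**Table 1.** Bounds on $P(k)/\hat P(k)$, rounded outwards.

| Library | $n$ | $j$ | $\sigma$ | $b$ | Lower | Upper |
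|---|---|---|---|---|---|---|
| Tomato flower | 2586 | 1825 | 0.612 | 1469.10 | 0.99994 | 1.00103 |
| Mastigamoeba | 715 | 460 | 0.770 | 360.80 | 0.99976 | 1.00419 |
| Mastigamoeba, normalized | 363 | 248 | 0.700 | 189.40 | 0.99956 | 1.00802 |
| Naegleria, aerobic | 959 | 473 | 0.670 | 642.09 | 0.99987 | 1.00235 |
| Naegleria, anaerobic | 969 | 631 | 0.660 | 552.54 | 0.99984 | 1.00273 |

For each library, any set on which (4) sums to at least $0.9505$ has posterior probability at least $0.95$. Checking this requires one scalar root for each point of the set, and no simulation.

Alternatively, one may normalize $\hat P$. The normalized and exact probabilities of any event then differ by a factor of at most $1.0085$. A set of normalized mass $0.95$ therefore has posterior probability between $0.9495$ and $0.9505$, whatever the value of $m$.

The exact HPD sets are themselves bracketed. For $b>3$ and $t>0$,

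$$\{\hat P\ge te^{1/(12b)}\}\subset\{P\ge t\}\subset\{\hat P\ge t(1-3/b)^{1/2}\}.$$

## 4 Concluding remarks

After an explicit correction, the limit law in (1) gives every posterior probability with relative error at most $C_\sigma/(n+m)$. There is thus no need to choose between the Mittag-Leffler, Gaussian and large deviation regimes.

The results concern the distribution of $K_m^{(n)}$ for each $m$, and not its sample paths. The constant in Proposition 2 has not been computed, so numerical guarantees should be based on Proposition 1. We do not claim that the rate in (8) or the constant $3$ in (5) is optimal.

## 5 Appendix

### A.1 A negative binomial convolution

The function $g(x)=\{1-(1-x)^\sigma\}/(\sigma x)$ is analytic and has no zeros in $\mathbb C\setminus[1,\infty)$, and $g(0)=1$. Its logarithmic derivative

$$\frac{g'(x)}{g(x)}=\frac{\sigma(1-x)^{\sigma-1}}{1-(1-x)^\sigma}-\frac1x$$

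is $O(1/|x|)$ at infinity and $O(|1-x|^{\sigma-1})$ near $1$. At $x=1+v+\mathrm i0$, with $v>0$, its imaginary part is $\pi\kappa(v)$, where

$$\kappa(v)=\frac{\sigma\sin\pi\sigma}{\pi}\,\frac{v^{\sigma-1}}{1-2v^\sigma\cos\pi\sigma+v^{2\sigma}}>0,\qquad\int_0^\infty\kappa(v)\,dv=1-\sigma.$$

Cauchy's formula on a keyhole contour gives $g'(x)/g(x)=\int_0^\infty\kappa(v)(1+v-x)^{-1}dv$.

Let $F(x)=(1-x)^{-b}g(x)^k$. For any $s\in(0,1)$, integrating the last identity yields

$$G(x):=\frac{F((1-s)x)}{F(1-s)}=\exp\Big\{-\int\log(1+w-wx)\,\nu(dw)\Big\}.\tag{10}$$

Here $\nu$ is the sum of an atom of mass $b$ at $\bar w=(1-s)/s$ and the image of $k\kappa(v)\,dv$ under $v\mapsto(1-s)/(v+s)$. It is a measure on $(0,\bar w]$ of mass at most $b+k$, and $G$ is a probability generating function.

With $q=s^\sigma/(1-s^\sigma)$, its mean is

$$\int w\,\nu(dw)=G'(1)=\bar w(b+\sigma kq)-k.\tag{11}$$

The left side decreases continuously and strictly from $\infty$ to $0$ as $s$ runs through $(0,1)$. It therefore equals $\ell:=m-k\ge1$ for exactly one $s$. In terms of $T=m/\bar w$, this condition is (3). From now on $s$ takes this value.

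The operator $-(1-s)\partial_s$ maps $w=(1-s)/(v+s)$ to $w(1+w)$, and $q$ to $-\sigma\bar wq(1+q)$. Applying it to (11) gives

$$\int w(1+w)\,\nu(dw)=V=\lambda\,\bar w(1+\bar w).\tag{12}$$

The atom at $\bar w$ shows that $\lambda\ge b$. Finally, (2), (4) and (10) give

$$\frac{P(k)}{\hat P(k)}=\frac{I}{\Pi(V)},\qquad I=[x^\ell]\,G(x).\tag{13}$$

### A.2 Proof of Proposition 1

We prove the bounds for an arbitrary finite nonzero measure $\nu$ on $(0,\bar w]$. Define $G$ by the last expression in (10), put $\ell=\int w\,d\nu$, and define $V$ and $\lambda$ by (12). Let

$$I=I(\nu)=\frac1{2\pi\mathrm i}\int_{1-\mathrm i\infty}^{1+\mathrm i\infty}G(x)x^{-\ell-1}dx.$$

Since $|G|\le1$ on $\operatorname{Re}x\le1$, this equals $[x^\ell]G$ when $\ell$ is an integer.

Write $\Pi(v)=(2\pi v)^{-1/2}e^{-\mu(v)}$. Binet's formula states that

$$\mu(v)=\int_0^\infty e^{-vt}\beta(t)\,\frac{dt}t,\qquad\beta(t)=\frac12\coth\frac t2-\frac1t .$$

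The function $\beta$ is increasing, and $0<\beta(t)\le\min(t/12,1/2)$. Hence $0<-\mu'(v)\le1/(12v^2)$. Also $(\beta*\beta)(t)\le t\beta(t)/2$, so $(\mu')^2\le\mu''/2$. Thus $e^{-\mu}$ is increasing and concave.

*Step 1: a positive integral.* For $x=\varrho e^{\mathrm i\varphi}$ with $0<\varphi<\pi$, let $\alpha_w=-\arg(1+w-wx)$. As $\varrho$ runs through $(0,\infty)$, this angle increases from $0$ to $\pi-\varphi$ with positive derivative. Put $\varphi_*=\pi|\nu|/(|\nu|+\ell)$, where $|\nu|$ is the total mass. For $0<\varphi<\varphi_*$, the equation

$$\int\alpha_w\,\nu(dw)=\ell\varphi$$

has a unique solution $\varrho(\varphi)$. This solution is smooth and tends to infinity as $\varphi\uparrow\varphi_*$.

It tends to $1$ as $\varphi\downarrow0$. Indeed, for fixed $\varrho<1+1/\bar w$, the quantity $\varphi^{-1}\int\alpha_w\,d\nu$ tends to $\int w\varrho/(1+w-w\varrho)\,d\nu$. This limit is below $\ell$ for $\varrho<1$ and above $\ell$ for $\varrho>1$.

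On the curve $x=\varrho(\varphi)e^{\mathrm i\varphi}$, the number $G(x)x^{-\ell}$ is positive, and we denote it by $e^{-H(\varphi)}$. Since $\ell>0$ and $G$ is bounded on every sector $0<\varphi_0\le\arg x\le\pi$, the upper half of the line of integration can be moved onto this curve. Conjugate symmetry and $\operatorname{Im}(dx/x)=d\varphi$ give

$$I=\frac1\pi\int_0^{\varphi_*}e^{-H(\varphi)}d\varphi.\tag{14}$$

*Step 2: a decomposition of $H$.* Fix $\varphi<\varphi_*$ and put $p=p_w=\alpha_w/\varphi$. Then $0<p_w\le p_{\bar w}<\pi/\varphi-1$ and

$$\int(p-w)\,d\nu=0.\tag{15}$$

The law of sines in the triangle with vertices $0$, $1+w$ and $wx$ reads

$$\frac{w\varrho}{\sin p\varphi}=\frac{|1+w-wx|}{\sin\varphi}=\frac{1+w}{\sin(1+p)\varphi}.$$

For $|t|<\pi$, write $L(t)=\log(t/\sin t)=\sum_{r\ge1}l_rt^{2r}$. All the $l_r$ are positive, by the product formula for the sine. With $B(p)=L((1+p)\varphi)-L(p\varphi)$, we obtain

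$$\log\varrho=\log\frac{p(1+w)}{w(1+p)}+B(p),\tag{16}$$

$$\log|1+w-wx|=\log\frac{1+w}{1+p}+L((1+p)\varphi)-L(\varphi).$$

By (15), $H=\int\{\log|1+w-wx|+p\log\varrho\}\,d\nu$. Hence

$$H=\int\{D(p,w)+A(p)\}\,d\nu,\tag{17}$$

where

$$D(p,w)=p\log\frac pw-(1+p)\log\frac{1+p}{1+w},$$

$$A(p)=(1+p)L((1+p)\varphi)-pL(p\varphi)-L(\varphi).$$

The function $D(\cdot,w)$ is convex, with minimum $0$ at $w$. Expanding $L$ gives

$$\frac{A(p)}{p(1+p)}=\sum_{r\ge1}l_r\varphi^{2r}\sum_{i=1}^{2r}\Big\{\binom{2r}i-(-1)^i\Big\}p^{i-1}.\tag{18}$$

All coefficients are nonnegative. Thus $A$ is convex on $[0,\pi/\varphi-1)$ and the ratio (18) is nondecreasing. Its value at $p=0$ is

$$h(\varphi)=L(\varphi)+\varphi L'(\varphi)=\log\frac\varphi{\sin\varphi}+1-\varphi\cot\varphi.$$

The same expansion shows that $B$ is increasing, and so is

$$A'(p)-B(p)=\sum_{r\ge1}2r\,l_r\varphi^{2r}\{(1+p)^{2r}-p^{2r}\}.$$

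*Step 3: the lower bound.* Since $\ell\le\bar w|\nu|$, we have $\varphi_*\ge\pi/(1+\bar w)$. Take $\varphi<\pi/(1+\bar w)$. Convexity of $D(\cdot,w)+A$ and (16) give

$$D(p,w)+A(p)-A(w)\le(p-w)\{\log\varrho+A'(p)-B(p)\}.$$

By (16), $p-w$ has the sign of $\log\varrho-B(p)$. Every value of $p$ on the set $\{p>w\}$ is therefore smaller than every value of $p$ on $\{p<w\}$. Since $A'-B$ is increasing, there is a constant $c$ such that $(p-w)\{A'(p)-B(p)-c\}\le0$ for all $w$. Integrating, and using (15), (17) and (18), we find

$$H\le\int A(w)\,d\nu\le\lambda A(\bar w).$$

For the measure $\lambda\delta_{\bar w}$, formula (14) has exponent exactly $\lambda A(\bar w)$ and upper limit $\pi/(1+\bar w)$. Thus $I(\nu)\ge I(\lambda\delta_{\bar w})$. By Cauchy's beta integral,

$$I(\lambda\delta_{\bar w})=\frac{\Gamma(\lambda+\lambda\bar w)}{\Gamma(\lambda)\Gamma(\lambda\bar w+1)}\,\frac{\bar w^{\lambda\bar w}}{(1+\bar w)^{\lambda+\lambda\bar w}}=\Pi(V)\,e^{-\Delta},\tag{19}$$

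where $\Delta=\mu(\lambda)-\mu(\lambda+\lambda\bar w)+\mu(\lambda\bar w)-\mu(V)$. The bound on $\mu'$ now yields

$$\Delta\le\frac1{12\lambda}\Big\{1-\frac1{1+\bar w}+\frac1{\bar w}-\frac1{\bar w(1+\bar w)}\Big\}=\frac1{12\lambda}.$$

*Step 4: the upper bound.* For all $\varphi<\varphi_*$, formulae (15), (17) and (18) give

$$H\ge\int\{D(p,w)+(w+p^2)h\}\,d\nu.$$

We claim that

$$D(p,w)+(w+p^2)h\ge\tfrac14\log\{1+4w(1+w)h\}.\tag{20}$$

This is clear for $p\ge w$. For $p<w$, put $u=(w+p^2)/(w+w^2)$. Applying $\log t\le t-1$ at $t=u\{1+4w(1+w)h\}$ reduces (20) to $D(p,w)\ge(u-1-\log u)/4$. Both sides vanish at $p=w$, and for $0<p<w$,

$$-\partial_pD=\log\frac{w(1+p)}{p(1+w)}\ge\frac{w-p}{w(1+p)}\ge\frac{p(w^2-p^2)}{2w(1+w)(w+p^2)}=-\partial_p\frac{u-1-\log u}4.$$

The second inequality uses $w+p\le2w$ and $(1+w)(w+p^2)\ge wp(1+p)$. Integration from $p$ to $w$ proves (20).

Concavity of the logarithm and (12) now give $H\ge(\lambda/4)\log(1+4Vh/\lambda)$. Equivalently, $e^{-H}\le E[e^{-VhX}]$, where $X$ is a gamma variable with shape and rate both equal to $\lambda/4$.

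Hankel's integral for $1/\Gamma(v+1)$, taken along the path $v\varphi e^{\mathrm i\varphi}/\sin\varphi$, reads

$$\Pi(v)=\frac1\pi\int_0^\pi e^{-vh(\varphi)}d\varphi.\tag{21}$$

Hence $I\le E[\Pi(VX)]=(2\pi V)^{-1/2}E[X^{-1/2}e^{-\mu(VX)}]$. Suppose $\lambda>3$. Under the law of $X$ tilted by $X^{-1/2}$, its mean is $1-2/\lambda<1$. Since $e^{-\mu}$ is increasing and concave, Jensen's inequality gives

$$\frac I{\Pi(V)}\le E[X^{-1/2}]=\sqrt{\lambda/4}\;\frac{\Gamma(\lambda/4-1/2)}{\Gamma(\lambda/4)}\le\Big(1-\frac3\lambda\Big)^{-1/2}.$$

The last step is the inequality $\Gamma(x)/\Gamma(x-1/2)\ge\sqrt{x-3/4}$ for $x>3/4$ (Watson, 1959). By (13), this proves (5).

*Step 5: sharpness.* For $k=0$ one has $\nu=b\delta_{m/b}$ and $\lambda=b$. By (19), $P(0)/\hat P(0)\to e^{-\mu(b)}$ as $m\to\infty$. Since $b\mu(b)\to1/12$ as $b\to\infty$, the constant $1/12$ cannot be decreased. $\square$

### A.3 Proof of Proposition 2

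We first recall the standard facts behind (6). Termwise integration on a Hankel contour gives

$$W(z)=\frac1{2\pi\mathrm i}\int e^{\zeta-z\zeta^\sigma}\zeta^{-b}d\zeta.$$

This is the inverse Laplace transform of $\zeta^{-b}e^{-z\zeta^\sigma}$, evaluated at $1$. If $S$ is positive stable with $E[e^{-\zeta S}]=e^{-\zeta^\sigma}$, it follows that

$$W(z)=\frac1{\Gamma(b)}E\big[(1-z^{1/\sigma}S)^{b-1};\,z^{1/\sigma}S<1\big]>0,\qquad z\ge0.$$

For $r>0$ one has $E[S^{-\sigma r}]=\Gamma(1+r)/\Gamma(1+\sigma r)$, whence $\int_0^\infty z^{r-1}W(z)\,dz=\Gamma(r)/\Gamma(b+\sigma r)$. Since $b+\sigma a=\theta+n$, the function (6) is a density with the moments in (1). These determine the law by Carleman's criterion.

Let $\mathcal C$ be the contour $u=te^{\pm\mathrm i\pi/3}$, $t\ge0$, oriented upwards, and let $\xi(u)=(1-u)^\sigma-1$. The substitution $\zeta=T(1-u)$ gives, for $l\ge0$,

$$(-\partial_x)^lJ(y)=\frac1{2\pi\mathrm i}\int_{\mathcal C}\xi^le^{\Theta_0}du,\qquad\Theta_0(u)=-Tu-b\log(1-u)-y\xi(u).\tag{22}$$

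Below, $k<m$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\sigma$ and $d$. We repeatedly use

$$T\ge b\ge1-\sigma,\qquad y\le T/\sigma,\qquad(1-\sigma)T\le\lambda_0\le T.$$

Put $R=P(k)/\hat P(k)$ and $\delta=\min(d\sigma,1)$. Proposition 1 gives $R\ge c$. As $b\ge(1-\sigma)n$, it suffices to prove

$$|R-R_d|\le Cb^{\delta-1}(b+m)^{-\delta}.\tag{23}$$

The strategy is to place the exact integrand and its limit in one analytic family, and then to apply Cauchy's estimates in the parameters.

*Step 1: an analytic family.* Let $\psi(\zeta)=-\log(1-\zeta)-\zeta$. Since $T=b+\sigma y$,

$$\Theta_0(u)=b\psi(u)+y\,\frac{\sigma\sin\pi\sigma}\pi\int_0^\infty\psi\Big(\frac u{1+v}\Big)v^{\sigma-1}dv,$$

as one checks by differentiating in $u$. Moreover,

$$\frac d{dt}\operatorname{Re}\psi(te^{\pm\mathrm i\pi/3})=-\frac{t(1+t)}{2(1-t+t^2)}\le-\frac t{2(1+t)}.$$

Hence $\operatorname{Re}\psi(\omega u)\le-\omega^2t^2/\{4(1+t)\}$ for $u\in\mathcal C$ and $0<\omega\le1$. Since $\Theta_0''(0)=\lambda_0$, we obtain

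$$\operatorname{Re}\Theta_0(u)\le-\frac{\lambda_0t^2}{4(1+t)},\qquad u\in\mathcal C.$$

For complex $\tau$ and $\varepsilon$, define

$$\Theta(u)=\Theta_0(u)+\frac T\varepsilon\psi(-\varepsilon u)-\frac y\tau\psi(\tau\xi(u)),\qquad Q(u;\tau,\varepsilon)=\sqrt{2\pi\Theta''(0)}\,\frac{e^{\Theta(u)}}{1+\varepsilon u}.$$

The singularities at $\tau=0$ and $\varepsilon=0$ are removable, and $\Theta''(0)=\lambda_0+T\varepsilon-\sigma^2y\tau$.

On $\mathcal C$ and on the disc $|u|\le1/2$ we have $|1-u|\ge1/2$, and hence $|\xi(u)|\le2|u|$. Also $|\psi(\zeta)|\le|\zeta|^2$ for $|\zeta|\le1/2$. So if $\eta\le1/4$ and $|\tau|,|\varepsilon|\le\eta/(1+|u|)$, then on these two sets

$$|\Theta-\Theta_0|\le C\eta T\frac{|u|^2}{1+|u|}.$$

Fix $\eta=\eta(\sigma)$ small enough that $|\Theta''(0)-\lambda_0|\le\lambda_0/4$ for $|\tau|,|\varepsilon|\le\eta$, and that

$$\operatorname{Re}\Theta\le-\frac{cTt^2}{1+t},\qquad|Q|\le C\sqrt T\,e^{-cTt^2/(1+t)}\tag{24}$$

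whenever $u\in\mathcal C$ and $|\tau|,|\varepsilon|\le\eta/(1+t)$.

Let $Q_r(u)$ be the coefficient of $\tau^r$ in $Q(u;\tau,0)$. Formulae (7) and (22), and Cauchy's estimate, give for $r<d$

$$\gamma_r=\frac1{2\pi\mathrm i}\int_{\mathcal C}Q_r\,du,\qquad|Q_r|\le C\sqrt T\,(1+t)^re^{-cTt^2/(1+t)}.\tag{25}$$

*Step 2: the central part of the contour.* Let $\mathcal C_0$ be the part $t\le1/4$, and set

$$M(\tau,\varepsilon)=\frac1{2\pi\mathrm i}\int_{\mathcal C_0}Q\,du.$$

This function is analytic for $|\tau|,|\varepsilon|\le\eta/2$. We claim that, uniformly there,

$$M(\tau,\varepsilon)=1+O(1/T).\tag{26}$$

Indeed, $\Theta(0)=\Theta'(0)=0$, and $|\Theta|\le CT$ on $|u|\le1/2$. Taylor's formula and (24) give, on $\mathcal C_0$,

$$\frac{e^{\Theta(u)}}{1+\varepsilon u}=e^{\Theta''(0)u^2/2}\Big\{1-\varepsilon u+\frac{\Theta'''(0)}6u^3\Big\}+O\big((t^2+Tt^4+T^2t^6)e^{-cTt^2}\big).$$

The remainder contributes $O(1/T)$ to $M$. For $\pi/3\le|\arg u|\le\pi/2$ one has $\operatorname{Re}\{\Theta''(0)u^2\}\le-\lambda_0|u|^2/4$. The integral of the main term can therefore be extended to $\mathcal C$ at a cost $O(1/T)$, and then rotated onto the imaginary axis. There the odd terms vanish and the Gaussian term contributes $1$. This proves (26).

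Cauchy's estimates applied to $M-1$, together with (25) on $\mathcal C\setminus\mathcal C_0$, show that

$$\gamma_0=1+O(1/T),\qquad\gamma_r=O(1/T)\quad(1\le r<d).\tag{27}$$

Choose $s_0=s_0(\sigma)\in(0,1/2)$ such that $s<s_0$ implies $q\le\eta/4$.

*Step 3: the case $s\ge s_0$.* Here $\bar w\le1/s_0$. From $m-k=\int w\,d\nu\le\bar w(b+k)$ we get $b+m\le C(b+k)$. For $w=(1-s)/(v+s)$,

$$\frac{1+w}{1+\bar w}\ge\frac w{\bar w}\ge\frac{s_0}{v+s_0}.$$

Thus (12) gives $\lambda\ge b+ck\ge c(b+m)$.

If $\lambda\ge4$, Proposition 1 yields $R=1+O(1/(b+m))$. If $\lambda<4$, then $b+m$ and $V$ are bounded. The same estimate then follows from $0\le R\le1/\Pi(V)$, since $\Pi$ is decreasing by (21).

If $T>m$, then $R_d=1$. Otherwise $s\le1/2$, so $q\le C$, and $T=s(T+m)\ge s_0(b+m)$. Then (27) gives $R_d=1+O(1/(b+m))$. In both cases $|R-R_d|\le C/(b+m)$, which implies (23).

*Step 4: the case $s<s_0$.* Take $\tau=q$ and $\varepsilon=T/m=s/(1-s)$, so that $\varepsilon\le q$. For $x=1+\varepsilon u$ one has $1-(1-s)x=s(1-u)$. Therefore

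$$G(x)x^{-\ell}=(1-u)^{-b}(1-q\xi)^k(1+\varepsilon u)^{-m}=e^{\Theta(u)},\qquad\Theta''(0)=\varepsilon^2V.$$

Let $t_1=\eta/(4q)\ge1$, and let $\mathcal C_1$ be the part $t\le t_1$ of $\mathcal C$. On $\mathcal C_1$, both $q$ and $\varepsilon$ are at most $\eta/\{2(1+t)\}$.

We compute $I=[x^\ell]G$ on the image of $\mathcal C_1$, closed by the circular arc centred at $0$ that crosses the negative axis. By (10), $|G|$ decreases along this arc as $|\arg x|$ increases. On the arc, $|G(x)x^{-\ell}|$ is thus at most its value at the endpoints, which (24) bounds by $e^{-cT/q}$. Hence

$$\sqrt{2\pi V}\,I=\frac1{2\pi\mathrm i}\int_{\mathcal C_1}Q(u;q,\varepsilon)\,du+O\big(\sqrt V\,e^{-cT/q}\big).$$

Since $\sqrt V\le C\sqrt T/\varepsilon\le C\sqrt T\,q^{-1/\sigma}$, the last term is $O(q^d/T)$.

Suppose $f$ is analytic on $|\tau|,|\varepsilon|\le\rho$, and $q,\varepsilon\le\rho/2$. Then Cauchy's estimates give

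$$\Big|f(q,\varepsilon)-\sum_{r<d}q^r[\tau^r]f(\tau,0)\Big|\le2\sup|f|\,\big\{(q/\rho)^d+\varepsilon/\rho\big\}.\tag{28}$$

We compare the integral above with $R_d$ on three parts of the contour.

- On $\mathcal C_0$, apply (28) to $M-1$ with $\rho=\eta/2$. By (26), the error is $O((q^d+\varepsilon)/T)$.
- For $1/4\le t\le t_1$, apply (28) to $Q(u;\cdot,\cdot)$ with $\rho=\eta/(1+t)$. By (24), the pointwise error is at most $C\sqrt T(1+t)^d(q^d+\varepsilon)e^{-cTt}$. Its integral is $O((q^d+\varepsilon)/T)$.
- For $t>t_1$, the bound in (25) shows that the contribution to $R_d$ is $O(q^d/T)$.

Consequently,

$$\sqrt{2\pi V}\,I=R_d+O\big((q^d+\varepsilon)/T\big).$$

Now $R=e^{\mu(V)}\sqrt{2\pi V}\,I$, where $\mu(V)\le1/(12V)\le C\varepsilon^2/T$, and $R_d$ is bounded by (27). Since $q\le Cs^\sigma$ and $\varepsilon\le2s$, we conclude that

$$|R-R_d|\le Cs^\delta/T=CT^{\delta-1}(T+m)^{-\delta}.$$

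As $T\ge b$ and $\delta\le1$, this proves (23). $\square$

### A.4 Proof of Proposition 3

Equation (3) can be written as

$$1=\frac{b(1-s)}{ms}+\frac km\,\frac{\sigma s^{\sigma-1}(1-s)}{1-s^\sigma}.$$

Since $k/m\to0$, this forces $s\to0$. In particular $T\le m$ eventually, and Proposition 2 with $d=1$ gives $P(k)\sim\hat P(k)\gamma_0$.

Put $z_*=k/m^\sigma$. Let $T_*$ be the positive root of $T_*=b+\sigma z_*T_*^\sigma$, and set $y_*=z_*T_*^\sigma$ and $\lambda_*=b+\sigma(1-\sigma)y_*$. The number $T$ solves the same equation with $z_*$ replaced by

$$z=z_*(1-s)^\sigma/(1-s^\sigma)\sim z_*.$$

Implicit differentiation gives $0\le d\log T/d\log z\le1/(1-\sigma)$. Hence $T\sim T_*$, $y\sim y_*$ and $\lambda_0\sim\lambda_*$.

Regard $\gamma_0$ as a function of $y\ge0$, with $T=b+\sigma y$. It is positive and continuous, and it tends to $1$ at infinity by (27), whose proof applies to every $y\ge0$. Therefore $\gamma_0(y)\sim\gamma_0(y_*)$.

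Consider

$$U(t)=-b\log t+k\log\{1-(t/m)^\sigma\}-m\log(1-t/m),\qquad U_*(t)=-b\log t-z_*t^\sigma+t.$$

By A.1, $U$ attains its minimum on $(0,m)$ at $ms\sim T_*$. The function $U_*$ attains its minimum at $T_*$. The definitions give

$$\Pi(V)\sim\frac{T_*}{m\sqrt{2\pi\lambda_*}},\qquad W(z_*)=\frac{T_*e^{U_*(T_*)}\gamma_0(y_*)}{\sqrt{2\pi\lambda_*}},$$

and Stirling's formula gives

$$\frac{(a)_k\,m!}{k!\,(\theta+n)_m}\sim\frac{\Gamma(\theta+n)}{\Gamma(a)}\,k^{a-1}m^{1-\theta-n}.$$

Substitution in (4) and (6) yields

$$\frac{m^\sigma P(k)}{f_{n,j}(z_*)}\sim\exp\{\min U-\min U_*\}.$$

The exponent lies between the values of $U-U_*$ at $ms$ and at $T_*$. Since $\chi$ is bounded, $T_*=O(m^{\sigma/(1+\sigma)})$ and $y_*^2/k=O(1)$. For $t\sim T_*$, it follows that

$$U(t)-U_*(t)=-\frac k2(t/m)^{2\sigma}+O\big(k(t/m)^{3\sigma}+t^2/m\big)=-\frac{y_*^2}{2k}+o(1).$$

Along a subsequence on which $z_*$ is bounded, both $y_*^2/k$ and $\chi$ tend to zero. Along a subsequence on which $z_*\to\infty$, one has $y_*\sim(\sigma^\sigma z_*)^{1/(1-\sigma)}$, and so

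$$y_*^2/k\sim\sigma^{2\sigma/(1-\sigma)}\chi^{(1+\sigma)/(1-\sigma)}.$$

In both cases (9) follows. $\square$

## References

Banderier, C., Kuba, M. and Wallner, M. (2024). Phase transitions of composition schemes: Mittag-Leffler and mixed Poisson distributions. *Ann. Appl. Probab.* **34**. arXiv:2103.03751.

Bercu, B. and Favaro, S. (2024). A martingale approach to Gaussian fluctuations and laws of iterated logarithm for Ewens–Pitman model. *Stochastic Process. Appl.* **178**, 104493.

Bondesson, L. (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities.* New York: Springer.

Contardi, C., Dolera, E. and Favaro, S. (2025). Gaussian credible intervals in Bayesian nonparametric estimation of the unseen. arXiv:2501.16008.

Daniels, H. E. (1954). Saddlepoint approximations in statistics. *Ann. Math. Statist.* **25**, 631–650.

Dolera, E. and Favaro, S. (2020). A Berry–Esseen theorem for Pitman's α-diversity. *Ann. Appl. Probab.* **30**, 847–869.

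Favaro, S. and Feng, S. (2015). Large deviation principles for the Ewens–Pitman sampling model. *Electron. J. Probab.* **20**, 1–27.

Favaro, S., Feng, S. and Gao, F. (2018). Moderate deviations for Ewens–Pitman sampling models. *Sankhya A* **80**, 330–341.

Favaro, S., Lijoi, A., Mena, R. H. and Prünster, I. (2009). Bayesian nonparametric inference for species variety with a two parameter Poisson–Dirichlet process prior. *Carlo Alberto Notebooks*, July 2009.

Flajolet, P., Dumas, P. and Puyhaubert, V. (2006). Some exactly solvable models of urn process theory. *Discrete Math. Theor. Comput. Sci. Proc.* **AG**, 59–118.

Lijoi, A., Mena, R. H. and Prünster, I. (2007). Bayesian nonparametric estimation of the probability of discovering new species. *Biometrika* **94**, 769–786.

Peng, Z. and Zhou, Y. (2025). Precise deviations for the Ewens–Pitman model. arXiv:2512.12323.

Tang, C. (2024). Simplex slicing: an asymptotically-sharp lower bound. arXiv:2403.13224.

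Temme, N. M. (1993). Asymptotic estimates of Stirling numbers. *Stud. Appl. Math.* **89**, 233–243.

Wang, Y. (2026). On central limit theorems for Ewens–Pitman model. arXiv:2603.16431.

Watson, G. N. (1959). A note on gamma functions. *Edinburgh Math. Notes* **42**, 7–9.

Wood, A. T. A., Booth, J. G. and Butler, R. W. (1993). Saddlepoint approximations to the CDF of some statistics with nonnormal limit distributions. *J. Amer. Statist. Assoc.* **88**, 680–686.
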